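# Pilot allocation for heterogeneous users in the steady-state approximation: an $O(1/N)$ optimality gap at almost every pilot ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station shares $M$ pilots among $N$ users with $K$-state Markovian channels in order to maximize the long-run average throughput. Larrañaga et al. approximated this problem by letting each pilot reveal a state drawn from the steady-state law. They proved Whittle's index policy asymptotically optimal for the approximation, with two classes of users, a truncated belief space and a recurrence assumption, and gave no rate. We keep their approximated and truncated model, but allow all users to be different, subject to uniform bounds on the rewards and the steady-state probabilities. From Whittle's indices we build a new policy. Its total loss with respect to the Lagrangian relaxation is $O(\sqrt N)$ for every $M$, and is bounded independently of $N$ on average over $M$. Neither order can be improved for this benchmark. When users are drawn independently from an arbitrary distribution and $M=\lfloor\lambda N\rfloor$, the expected loss per user is $O(1/N)$ for almost every $\lambda$. With finitely many classes, a variant has an exponentially small loss for all but finitely many $\lambda$. No recurrence, attractor, aperiodicity or stability condition is needed.

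## I. Introduction

A multi-antenna base station (BS) needs recent channel state information to precode its transmissions. In time division duplex systems it obtains this information from uplink pilots, which are usually scarcer than users. When channels have memory, an old measurement keeps part of its value, and the BS must decide in each slot whose measurement to renew.

This is a restless bandit problem. Whittle [2] proposed to relax the budget of such problems so that it holds only on average, and derived an index policy ($WIP$) from the relaxation. Larrañaga et al. [1] computed the index for an approximation of the pilot allocation problem. Their main result is that the throughput per user of $WIP$ converges to the relaxed optimum when $N\to\infty$ with $M=\lambda N$. It covers two classes of users and provides no rate. For general initial states it relies on Assumption $\Psi$ of Ouyang et al. [4], a bound on certain hitting times that is uniform in $N$ and is left to numerical verification. That assumption plays the role of the global attractor condition of Weber and Weiss [3].

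Later work has gone in two directions.

For one or a few types of arms, Kriouile et al. [5] proved global convergence of $WIP$ in a two-class age-of-information model, under a condition on the budget. Gast et al. [6] obtained an exponential rate for identical arms with a non-singular uniform global attractor. Hong et al. [8], [9] replaced the attractor by local stability. They obtain exponential and $O(1/N)$ rates for identical, non-degenerate, aperiodic unichain arms.

For fully heterogeneous arms, the closest work is that of Zhang et al. [10], who obtain a gap of $O(1/\sqrt N)$ per arm under a mixing assumption; see also Narasimha and Gast [11]. These papers allow more general arms than ours. For the fully heterogeneous version of the model of [1], we know of no earlier bound of smaller order than $1/\sqrt N$.

Our aim is to go below this order without any hypothesis on the closed-loop dynamics. For the approximated and truncated model of [1], with uniformly bounded parameters, our contributions are as follows.

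- We show that a user can follow any time-varying pilot rate, within an explicit interval, with no loss of efficiency (Lemma 2).
- We use this fact to define a *sequential correction policy* ($SCP$), and we bound its loss for every population and every $M$ (Theorem 1). The total loss is always $O(\sqrt N)$, and it is $O(1)$ on average over $M$. Both orders are tight with respect to the relaxation (Proposition 2).
- For users drawn independently from any distribution, we prove an expected gap of $O(1/N)$ per user at almost every pilot ratio (Theorem 2).
- For any finite number of classes, we prove an exponentially small gap outside a finite set of pilot ratios (Theorem 3).

These guarantees concern $SCP$ and a variant of it, not $WIP$.

Several ingredients come from earlier work. Virtual copies of the arms are used by Hong et al. [7], and a fixed processing order is used in [12] and [10]. Describing an arm by a concave function of its activation rate is familiar from recharging bandits [13]. Tuning a randomization to the unconditional law of a state, so as to meet a prescribed probability, appears in Alaei [14]. Our correction rule resembles the budget-ratio policy of Arlotto and Gurvich [15] for the multisecretary problem. The new step is to combine Lemma 2 with a one-way dependence between users. This turns every slot into a separate sequential allocation problem, so that no fluid limit has to be analyzed.

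Section II presents the model. Section III solves the relaxation and defines $SCP$. Section IV bounds its loss for finite $N$, and Section V treats the many users setting. The longer proofs are in the Appendix.

## II. Model Description

Time is slotted, and in each slot at most $M$ of the $N$ users receive a pilot, with $1\le M\le N-1$. A user is in belief state $(j,\tau)$ if its last pilot was sent $\tau\ge1$ slots ago and revealed channel state $j\in\{1,\dots,K\}$. Let $p_{n,1},\dots,p_{n,K}$ be the steady-state law of the channel of user $n$.

*Approximation* (as in [1]): Without a pilot, user $n$ earns $R_n(j,\tau)$ and moves to $(j,\tau+1)$. With a pilot, it earns $R_n^1$ and moves to $(k,1)$ with probability $p_{n,k}$, independently of the past and of the other users.

**Assumption 1.** For all $n$ and $j$, $R_n^1\ge R_n(j,1)\ge R_n(j,2)\ge\cdots$.

**Assumption 2.** There is an integer $D\geq 1$ such that $R_n(j,\tau)=R_n^s$ for all $n$, all $j$ and all $\tau\ge D$.

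**Assumption 3.** For all $n$ and $j$, $R_n^1-R_n^s\le L$ and $p_{n,j}\ge p_{\min}>0$.

Assumption 1 is A2 of [1], and Assumption 2 is the truncation used there, with $D=\bar\tau+1$. Assumption 3 is automatic for finitely many classes of irreducible channels. For irreducible doubly stochastic channels, $p_{\min}=1/K$. The three assumptions are in force throughout, and $K$, $D$, $L$ and $p_{\min}$ do not depend on $N$.

### A. Throughput maximization problem

Policies may be randomized and history dependent, and the initial state is arbitrary. Let $r_n(t)$ be the reward of user $n$ in slot $t$, and let $a_n(t)\in\{0,1\}$ indicate a pilot. The throughput of policy $\phi$ is

$$R^\phi=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{n=1}^N r_n(t).$$

We write $R^{OPT}$ for its supremum under the constraint $\sum_n a_n(t)\le M$ for all $t$. We write $R^{REL}$ for its supremum under the relaxed constraint

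$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{n=1}^N a_n(t)\le M .$$

These quantities are totals over all users. Since $R^{OPT}\le R^{REL}$, an upper bound on $R^{REL}-R^\phi$ also bounds the optimality gap of $\phi$.

## III. Lagrangian relaxation and Whittle's index

### A. Threshold policies

We consider one user and omit $n$. Define the *losses* $\ell(j,\tau)=R^1-R(j,\tau)$ and $\ell^s=R^1-R^s$.

List the $I=K(D-1)$ states with $\tau<D$ by non-decreasing loss, with $(j,\tau)$ before $(j,\tau+1)$. Let $z_1\le\dots\le z_I$ be their losses, and set $z_{I+1}=\ell^s$. For $0\le i\le I$, the first $i$ states form a set $\{(j,\tau):\tau\le\Gamma_j^i\}$. Under the threshold policy that is passive exactly on this set, the mean time between pilots is

$$\mu_i=1+\sum_jp_j\Gamma_j^i\in[1,D].$$

We also set $\Gamma^{I+1}_j=\mu_{I+1}=\infty$.

**Definition 1.** For $1\le i\le I+1$, *segment* $i$ is the interval of pilot rates $S_i=[1/\mu_i,\,1/\mu_{i-1}]$. Its *index* is $w_i=w(z_i)$, where

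$$w(z)=z+\sum_jp_j\sum_{\tau\ge1}\big(z-\ell(j,\tau)\big)^+,\qquad 0\le z\le\ell^s .$$

The number $w_i$ is Whittle's index from [1, Corollary 1], rewritten in terms of losses. We have $0\le w_1\le\dots\le w_{I+1}\le DL$. We let $\overline W$ be any common upper bound on the indices of all users, for instance $DL$.

The segments cover $[0,1]$. The last one has length $1/D$, and for $i\le I$ the length is $(\mu_i-\mu_{i-1})/(\mu_i\mu_{i-1})$. Hence every segment has length at least

$$f:=p_{\min}/D^2\in(0,1].$$

Let $v$ be the continuous function on $[0,1]$ with $v(0)=R^s$ and slope $w_i$ on $S_i$. It is concave and non-decreasing.

We call an action *$i$-consistent* unless it gives a pilot in a state with loss below $z_i$, or withholds one in a state with loss above $z_i$. The next lemma is proved in Appendix A.

**Lemma 1.** *For $x\in S_i$ we have $v(x)=R^1-z_i+w_ix$. Moreover, under any policy,*

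$$\mathbb E\sum_{t=1}^Tr(t)=\mathbb E\sum_{t=1}^T\big(R^1-z_i+w_ia(t)-\rho(t)\big)+c_T,\tag{1}$$

*where $|c_T|\le DL$, $0\le\rho(t)\le DL$, and $\rho(t)=0$ whenever the action in slot $t$ is $i$-consistent.*

### B. Following a time-varying pilot rate

Fix a segment $i$. We call state $(j,\tau)$ *early* if $\tau\le\Gamma_j^{i-1}$, *due* if $\tau>\Gamma^i_j$, and *free* otherwise. Early, free and due states have losses at most $z_i$, equal to $z_i$ and at least $z_i$, respectively.

**Lemma 2.** *There are an initial law and a randomized rule such that, for every sequence $\alpha(1),\alpha(2),\dots$ in $S_i$, all actions are $i$-consistent and*

$$\mathbb P(a(t)=1)=\alpha(t)\quad\text{for all }t\ge1 .$$

*The decision in slot $t$ uses only $\alpha(1),\dots,\alpha(t)$, the current state and a private coin.*

*Proof.* Set $\alpha(t)=1/\mu_{i-1}$ for $t\le0$. Give initial probability $p_j/\mu_{i-1}$ to each state $(j,\tau)$ with $\tau\le\Gamma_j^{i-1}+1$; these probabilities sum to one. The rule is passive in early states, active in due states, and active with probability $\theta_t$ in free states. It is therefore $i$-consistent.

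We choose $\theta_t$ inductively, maintaining

$$\mathbb P\big(\text{state in slot $t$ is }(j,\tau)\big)=p_j\,\alpha(t-\tau),\qquad\tau\le\Gamma_j^{i-1}+1 .\tag{2}$$

This holds for $t=1$. Suppose it holds in slot $t$. The probability of an early state is then

$$e_t=\sum_jp_j\sum_{\tau\le\Gamma^{i-1}_j}\alpha(t-\tau)\le\frac{\mu_{i-1}-1}{\mu_{i-1}}\le1-\alpha(t).$$

Let $e_t'$ be the probability of an early or free state. If $i=I+1$, then $e_t'=1$. Otherwise $\Gamma^i_j\le\Gamma^{i-1}_j+1$ for all $j$, so (2) gives

$$e'_t=\sum_jp_j\sum_{\tau\le\Gamma^{i}_j}\alpha(t-\tau)\ge\frac{\mu_{i}-1}{\mu_{i}}\ge1-\alpha(t).$$

Hence some $\theta_t\in[0,1]$ satisfies $1-e_t'+\theta_t(e_t'-e_t)=\alpha(t)$, that is, $\mathbb P(a(t)=1)=\alpha(t)$. This gives (2) in slot $t+1$ for $\tau=1$. For the other values of $\tau$, (2) carries over because early states are passive. ∎

### C. The relaxed solution

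Lay the segments of all users end to end on $[0,N]$, by non-increasing index. Break ties so that the segments of each user appear in the order $I+1,I,\dots,1$. Let $W(y)$ be the index at position $y$, taken right-continuous. Extend it by $W(y)=\overline W$ for $y<0$ and $W(y)=0$ for $y\ge N$.

Let $x_n$ be the length that user $n$ owns in $[0,M]$, so that $\sum_nx_n=M$. At most one segment has $M$ in its interior. We call its owner the *split user*.

**Proposition 1.** $R^{REL}=\sum_nv_n(x_n)$.

*Proof.* By (1), a user with mean pilot rate $\bar a_n$ over $T$ slots earns at most $v_n(\bar a_n)+DL/T$ per slot. Taking the steepest segments first gives

$$\sum_nv_n(\bar a_n)\le\sum_nR_n^s+\int_0^{\sum_n\bar a_n}W(y)\,dy .$$

The right side is continuous and non-decreasing in $\sum_n\bar a_n$, and it equals $\sum_nv_n(x_n)$ when this sum is $M$. This proves the upper bound.

For the converse, simulate the rule of Lemma 2 with $\alpha\equiv x_n$ and give user $n$ the pilots it prescribes. The real and simulated states agree from the first pilot on. Before that, the simulated user gains at most $DL$ over the real one. By (1), the throughput of user $n$ is $v_n(x_n)$. ∎

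### D. The sequential correction policy

Independent users at rates $x_n$ may miss the budget by about $\sqrt N$ in each slot. We cancel this error with the users whose indices are closest to $W(M)$.

Let $m=\lfloor(\min\{M,N-M\}-1)/2\rfloor$. For $k=1,\dots,m$ in turn, we select two *correctors*, skipping the split user and all users already selected:

- $u_k$ owns the first remaining segment to the right of $M$;
- $d_k$ owns the first remaining segment to the left of $M$.

Each corrector is assigned that segment. Every other user $n$ is assigned any of its segments that contains $x_n$.

In round $k$ at most $2k<\min\{M,N-M\}$ users are skipped, and each owns total length one. So both segments exist and lie within distance $2k$ of $M$. With

$$\Delta(y):=W(M-y)-W(M+y),$$

their indices $w(u_k)$ and $w(d_k)$ satisfy

$$0\le W(M)-w(u_k)\le\Delta(3k),\qquad0\le w(d_k)-W(M)\le\Delta(3k).\tag{3}$$

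As an interval of rates, the segment of $u_k$ has lower end $x_{u_k}$, and that of $d_k$ has upper end $x_{d_k}$. They therefore contain $x_{u_k}+f$ and $x_{d_k}-f$, respectively.

**Definition 2 ($SCP$).** The BS keeps a virtual copy of each user. The copies are initialized independently and follow the rule of Lemma 2 on the assigned segments. A virtual pilot is called a *request*, with indicator $\xi_n(t)$. In slot $t$ the BS proceeds as follows.

1. The non-correctors use $\alpha_n(t)=x_n$. Let $Z_m$ be the sum of $\xi_n(t)-x_n$ over them.
2. For $k=m,m-1,\dots,1$, pair $k$ uses
$$\alpha_{u_k}(t)=x_{u_k}+f\,\mathbf 1\{Z_k\le-kf/2\},\qquad\alpha_{d_k}(t)=x_{d_k}-f\,\mathbf 1\{Z_k\ge kf/2\}.$$
Then $Z_{k-1}=Z_k+\sum_{n\in\{u_k,d_k\}}(\xi_n(t)-x_n)$.
3. There are now $M+Z_0$ requests. The BS refuses any $Z_0^+$ of them and grants the others.
4. After a granted request, the copy takes the observed channel state. After a refused one, it takes a state that the BS draws from $p_n$.

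The policy never uses more than $M$ pilots, and it needs $O(NKD)$ operations per slot.

## IV. Error estimation

We first bound how often each pair intervenes and how much error remains. The proof is in Appendix B.

**Lemma 3.** *In every slot,*

$$\mathbb P(|Z_k|\ge kf/2)\le2e^{-f^2k^2/(2N)},\qquad1\le k\le m,$$

$$\max\{\mathbb EZ_0^+,\mathbb EZ_0^-\}\le 3/f+\sqrt N\,e^{-f^2m^2/(2N)} .$$

We can now state the main result.

**Theorem 1.** *Under Assumptions 1–3, for every population, every $M$ and every initial state,*

$$R^{REL}-R^{SCP}\le\overline W\Big(\frac3f+\sqrt N\,e^{-f^2m^2/(2N)}\Big)+2f\sum_{k\ge1}\Delta(3k)\,e^{-f^2k^2/(2N)} .\tag{4}$$

*Proof.* By Lemmas 1 and 2, the average reward of the virtual copies over $T$ slots is the time average of $\mathbb E\sum_nv_n(\alpha_n(t))$, up to $O(1/T)$. Each $v_n$ is affine on the assigned segment, and $\mathbb E\sum_n(\alpha_n(t)-x_n)=\mathbb EZ_0$. Hence (3) and Proposition 1 give

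$$\mathbb E\sum_nv_n(\alpha_n(t))\ge R^{REL}+W(M)\,\mathbb EZ_0-f\sum_{k=1}^m\Delta(3k)\,\mathbb P(|Z_k|\ge kf/2).$$

We next compare each user with its copy. Cut time into cycles, each starting with a request and ending just before the next one. Before the first request the copy gains at most $DL$ over the user. During a cycle that starts with a granted request, the two earn the same rewards.

During a cycle that starts with a refused request, the user earns at least $R_n^s$ per slot. The advantage of the copy is thus at most

$$R_n^1-R_n^s+\sum_{\tau\ge1}\big(R_n(J,\tau)-R_n^s\big),$$

where $J\sim p_n$ is drawn after the refusal. The mean of this expression is the largest index of user $n$, which is at most $\overline W$. The refusals of one slot therefore cost at most $\overline W\,\mathbb EZ_0^+$ in expectation.

Finally,

$$\overline W\,\mathbb EZ_0^+-W(M)\,\mathbb EZ_0=(\overline W-W(M))\,\mathbb EZ_0^++W(M)\,\mathbb EZ_0^-\le\overline W\max\{\mathbb EZ_0^+,\mathbb EZ_0^-\}.$$

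Applying Lemma 3 and letting $T\to\infty$ yields (4). ∎

The sum in (4) measures how much $W$ falls in a window of width about $\sqrt N/f$ around $M$. Since $W$ is monotone and bounded, it cannot fall much in many disjoint windows.

**Corollary 1.** *Let $\mathrm{gap}(M)$ denote $R^{REL}-R^{SCP}$ with $M$ pilots. Under Assumptions 1–3, every population satisfies*

$$\max_M\mathrm{gap}(M)\le\overline W\Big(\frac3f+4\sqrt N\Big),\qquad\frac1N\sum_{M=1}^{N-1}\mathrm{gap}(M)\le\frac{30\,\overline W}{f}.$$

*In particular, for each $\eta>0$, the total loss is at most $30LD^3/(\eta\,p_{\min})$ for all but at most $\eta N$ values of $M$.*

*Proof.* Comparison with integrals gives, for $N\ge2$ and $f\le1$,

$$\sum_{k\ge1}e^{-f^2k^2/(2N)}\le\frac{\sqrt{\pi N/2}}f,\qquad\sum_{k\ge1}k\,e^{-f^2k^2/(2N)}\le\frac N{f^2}+\frac{\sqrt{N/e}}f\le\frac{3N}{2f^2}.\tag{5}$$

The first claim follows from $\Delta\le\overline W$ and $1+\sqrt{2\pi}<4$.

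For the second claim, the sum of $W(M-3k)-W(M+3k)$ over all integers $M$ telescopes to $6k\overline W$. So the last term of (4) sums to at most $18N\overline W/f$. Each value of $m$ arises from at most four values of $M$, so the middle term sums to at most

$$4\overline W\sqrt N\big(1+\sqrt{\pi N/2}/f\big)\le8N\overline W/f.$$

The first term contributes at most $3N\overline W/f$. The last claim is Markov's inequality with $\overline W=DL$. ∎

**Remark 1.** The truncation can be removed at a logarithmic price. Replace Assumption 2 by $0\le R_n(j,\tau)-R_n^s\le L\varrho^\tau$, with $0<\varrho<1$. Take $D=\lceil\log N/\log(1/\varrho)\rceil$ and lower the rewards to $R_n^s$ for $\tau\ge D$. This lowers every throughput by at most $L$, and one may take $\overline W=L/(1-\varrho)$. The loss of the resulting $SCP$ is $O(\sqrt N)$ for every $M$, and $O(\log^2N)$ on average over $M$.

No policy improves the orders in Corollary 1, as we show in Appendix C.

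**Proposition 2.** *Let $K=D=L=2$ and $p_{\min}=1/2$, and let $N$ be a multiple of 6.*

1. *For some population, $R^{REL}-R^{OPT}\ge\sqrt{N/18}$ at $M=2N/3$.*
2. *For some population, $R^{REL}-R^{OPT}\ge1/70$ for more than $N/2$ values of $M$.*

## V. Asymptotic optimality in the many users setting

By Corollary 1, $(R^{REL}-R^{SCP})/N=O(1/\sqrt N)$ for every pilot ratio and every sequence of populations. Thus $SCP$ has the asymptotic optimality property of [1], with no restriction on the classes and without Assumption $\Psi$. We now obtain faster rates at a fixed ratio $\lambda\in(0,1)$, taking $\overline W=DL$.

### A. Arbitrary distribution of users

Let the parameters of the users be drawn independently from a fixed distribution, and let them be known to the BS. Let $\bar x(\beta)$ be the expected total length of the segments of one user that have index greater than $\beta$. Define the limiting multiplier

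$$\omega(\lambda)=\inf\{\beta\ge0:\bar x(\beta)\le\lambda\},\qquad0<\lambda<1.$$

This function is non-increasing, and hence differentiable almost everywhere.

**Theorem 2.** *Let the distribution be supported on users that satisfy Assumptions 1–3, and let $M=\lfloor\lambda N\rfloor$. If $\omega$ is differentiable at $\lambda$, then*

$$\limsup_{N\to\infty}\mathbb E\big[R^{REL}-R^{SCP}\big]<\infty,$$

*where the expectation is over the population. Hence the expected optimality gap per user is $O(1/N)$ for almost every $\lambda$.*

See Appendix D for the proof. Some ratios must be excluded, since the population in Proposition 2(1) consists of identical users.

### B. Finitely many classes

Suppose now that class $c$ has $N_c=\delta_cN$ users, for finitely many fixed $\delta_c>0$, and that $M=\lambda N$. We consider those $N$ for which these numbers are integers.

Scale the segments of class $c$ by $\delta_c$ and lay them on $[0,1]$ as in Section III-C. Let $\Lambda$ be the finite set of their endpoints, and let $\delta_cx_c$ be the length that class $c$ owns in $[0,\lambda]$. By the proof of Proposition 1, $R^{REL}=\sum_cN_cv_c(x_c)$.

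If $\lambda\notin\Lambda$, there are a class $u$, a segment $S_i$ of that class and an $\varepsilon>0$ with $[x_u-2\varepsilon,x_u+2\varepsilon]\subset S_i$. This class can perform the whole correction at once.

**Definition 3 (pooled $SCP$).** Each user of a class $c\ne u$ has a virtual copy, updated as in Definition 2, with constant rate $x_c$. Let $Z(t)$ be the number of their requests minus its mean.

- If $|Z(t)|\le\varepsilon N_u$, all requests are granted. The remaining $N_ux_u-Z(t)$ pilots go to class $u$: first to due users, then to free users, and last to early users, with respect to $S_i$.
- Otherwise no pilot is used in slot $t$.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\lambda\notin\Lambda$. From any initial state, pooled $SCP$ satisfies*

$$R^{REL}-R^{pooled}\le(2D+3)(2K+2)\,DL\,N\exp\big(-2p_{\min}^2\varepsilon^2\delta_u^2N\big).$$

The proof is in Appendix E. With two classes, this is the setting of the asymptotic result of [1].

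## VI. Conclusions

In the truncated steady-state approximation of pilot allocation, users can absorb one another's fluctuations in a fixed order. For fully heterogeneous users with uniformly bounded parameters, this gives a bounded total loss for most pilot budgets, with no hypothesis on the closed-loop dynamics.

Two questions are left open. The first is the distance to $R^{OPT}$ at the exceptional budgets, where the relaxation itself can be loose. The second is the extension to the exact belief dynamics. There the outcome of a pilot depends on the previous belief, so identity (2) no longer holds.

## Appendix

We use two results of Hoeffding [16]. If $\xi\in[0,1]$, then $\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le e^{\theta^2/8}$ for all real $\theta$. A sum of at most $N$ independent such variables exceeds its mean by $y\ge 0$ or more with probability at most $e^{-2y^2/N}$, and the same holds below the mean.

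### A. Proof of Lemma 1

The formula for $v$ holds on $S_{I+1}$ because $R^1-z_{I+1}=R^s$. If $z_i<z_{i+1}$, the function $w$ has slope $\mu_i$ between these points. Thus in all cases $w_{i+1}-w_i=\mu_i(z_{i+1}-z_i)$. The lines $R^1-z_i+w_ix$ and $R^1-z_{i+1}+w_{i+1}x$ therefore agree at $x=1/\mu_i$, and the formula follows by downward induction.

To prove (1), define

$$h(j,\tau)=\sum_{\sigma\ge\tau}\big(z_i-\ell(j,\sigma)\big)^+\in[0,DL].$$

Then $\sum_kp_kh(k,1)=w_i-z_i$. In state $(j,\tau)$, the reward plus the expected increment of $h$ equals

$$\begin{cases}R^1-z_i-\big(\ell(j,\tau)-z_i\big)^+&\text{without a pilot},\\ R^1-z_i+w_i-h(j,\tau)&\text{with a pilot}.\end{cases}$$

Let $\rho$ be the last subtracted term in each case. By Assumption 1, $h(j,\tau)=0$ when $\ell(j,\tau)\ge z_i$. So $\rho$ vanishes for $i$-consistent actions. Summing over $t$ gives (1). ∎

### B. Proof of Lemma 3

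*Step 1: conditional independence.* Granted or not, a request gives the copy a fresh draw from $p_n$. We may therefore drive each copy by its own independent initial state, coins and channel draws. Refusals then have no effect on the virtual system.

Condition on this randomness, over all slots, for every user processed before pair $k$. The rate sequences of $u_k$ and $d_k$ become deterministic. By Lemma 2, their requests in slot $t$ are independent Bernoulli variables with means $\alpha_{u_k}(t)$ and $\alpha_{d_k}(t)$. With $b_k=kf/2$, we obtain

$$Z_{k-1}=Z_k-f\,\mathrm{sgn}(Z_k)\,\mathbf 1\{|Z_k|\ge b_k\}+\eta_k,\tag{6}$$

where the conditional expectation of $e^{\theta\eta_k}$ is at most $e^{\theta^2/4}$. Also, $Z_m$ is a sum of $N-2m$ independent centered Bernoulli variables.

*Step 2: the tail bound.* Since $b_k\ge f/2$ for $k\ge1$, the correction in (6) does not increase $|Z_k|$. Downward induction gives $\mathbb E\cosh(\theta Z_k)\le e^{N\theta^2/8}$. Taking $\theta=4y/N$, we get $\mathbb P(|Z_k|\ge y)\le2e^{-2y^2/N}$. The choice $y=b_k$ proves the first claim.

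*Step 3: the final error.* Define $G_m=0$ and $G_{k-1}=(G_k+\eta_k-f/2)^+$. From (6) and $f-b_k\le b_k$,

$$Z_{k-1}\le\max\{Z_k-f,\,b_k\}+\eta_k .$$

By downward induction,

$$Z_k\le b_k+f+G_k+(Z_m-b_m)^+,\qquad0\le k\le m.\tag{7}$$

Put $s=f^2/4\le1/4$. Under the conditioning of Step 1, the expectation of $\cosh(fG_{k-1})$ is at most

$$e^{s}\cosh(fG_k-2s)\le e^{-s}\cosh(fG_k)+\tfrac12(e^{3s}-e^{-s}).$$

Starting from $\cosh(fG_m)=1$, this recursion gives

$$\mathbb E\cosh(fG_0)\le\frac{e^{3s}-e^{-s}}{2(1-e^{-s})}=\frac{1+e^s+e^{2s}+e^{3s}}2<3.1<\cosh2 .$$

By Jensen's inequality, $\mathbb EG_0\le2/f$. Furthermore,

$$\mathbb E(Z_m-b_m)^+\le\int_{b_m}^\infty e^{-2y^2/N}dy\le\sqrt N\,e^{-2b_m^2/N}.$$

Now (7) with $k=0$, together with $f\le1/f$, gives the bound on $\mathbb EZ_0^+$. The same argument applied to $-Z_k$ bounds $\mathbb EZ_0^-$. ∎

### C. Proof of Proposition 2

A *type A* user has $p_1=p_2=1/2$, loss $0$ in state $(1,1)$, and loss $2$ in every other state. Its index is $3$ on rates below $2/3$ and $0$ above, so $v(x)=R^1-(2-3x)^+$.

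Suppose there are $n$ such users. Let $A_t$ of them receive a pilot in slot $t$, and let $Q_t$ of these pilots reveal state $1$. For $t\ge2$, their total loss in slot $t$ is at least $2H_t^+$, where

$$H_t=n-A_t-Q_{t-1}.$$

**Proof of item 1.** Take $N$ users of type A and $M=2N/3$. The relaxed loss is zero. Under any feasible policy, $H_t\ge M/2-Q_{t-1}$, and $Q_{t-1}$ is stochastically dominated by $B\sim\mathrm{Bin}(M,1/2)$. The expected loss per slot is thus at least $\mathbb E|Y|$, where $Y=B-M/2$. Since $\mathbb EY^2=M/4$ and $\mathbb EY^4\le3(M/4)^2$, Hölder's inequality gives

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{M/12}=\sqrt{N/18}.$$

**Proof of item 2.** Take $n=N/2$ users of type A. Add $n$ users with $p_1=p_2=1/2$, the $i$th of which has loss $1+i/n$ in every state. If $y$ of the added users receive pilots, their loss is at least

$$F(y)=(n-y)+\frac{(n-y)(n-y+1)}{2n}.$$

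Let $M=2n/3+b$ with $b\in\{0,\dots,n\}$. By Proposition 1 the relaxed loss is $F(b)$. We have

$$F(b+g)=F(b)-\kappa g+\frac{g^2}{2n},\qquad\kappa=1+\frac{n-b+1/2}{n}\in[1,13/6].$$

Fix a feasible policy. Let $b+g_t$ pilots go to the added users in slot $t$, and let $\sigma_t\ge0$ pilots stay unused. Put $\zeta_t=Q_t-A_t/2$. Then $A_t=2n/3-g_t-\sigma_t$, and

$$H_t=(g_t+\sigma_t)+\tfrac12(g_{t-1}+\sigma_{t-1})-\zeta_{t-1}.\tag{8}$$

Write $\langle\cdot\rangle$ for limits of expected time averages, along a sequence of horizons on which all the averages below converge. Let $\gamma$ be the limiting average loss minus $F(b)$. It suffices to show that $\gamma\ge1/70$.

We have $\langle\zeta\rangle=0$, so (8) gives $\langle g+\sigma\rangle=\frac23\langle H\rangle$. Therefore

$$\gamma\ge\Big\langle2H^+-\frac{2\kappa}3H+\kappa\sigma+\frac{g^2}{2n}\Big\rangle\ge\Big\langle\frac{|H|}2+\sigma+\frac{g^2}{2n}\Big\rangle\ge\frac{\langle H^2+\sigma^2+g^2\rangle}{2n},$$

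where the last step uses $|H_t|\le n$ and $\sigma_t\le2n$. By (8) and the Minkowski and Cauchy–Schwarz inequalities,

$$\langle\zeta^2\rangle\le\big(1+\tfrac94+\tfrac94\big)\langle H^2+\sigma^2+g^2\rangle\le11n\gamma .$$

On the other hand,

$$\langle\zeta^2\rangle=\frac{\langle A\rangle}4=\frac n6-\frac{\langle H\rangle}6\ge\frac n6-\frac\gamma3 .$$

Hence $\gamma\ge n/(66n+2)>1/70$ for each of the $n+1$ values of $b$. ∎

### D. Proof of Theorem 2

Extend $\omega$ by $\overline W$ on $(-\infty,0]$ and by $0$ on $[1,\infty)$. Since $\omega$ is bounded and differentiable at $\lambda$, there is a constant $C$ with $|\omega(\lambda+h)-\omega(\lambda)|\le C|h|$ for all real $h$.

Let $X(\beta)$ be the total length of the segments in the population with index greater than $\beta$. It is a sum of $N$ independent variables in $[0,1]$, with mean $N\bar x(\beta)$. For $0\le y<N$, we have $W(y)>\beta$ if and only if $X(\beta)>y$. We claim that, for all real $y$ and all $s>0$,

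$$\mathbb P\Big(W(y)>\omega\big(\tfrac{y-s}N\big)\Big)\le e^{-2s^2/N},\qquad\mathbb P\Big(W(y)<\omega\big(\tfrac{y+s}N\big)\Big)\le e^{-2s^2/N}.\tag{9}$$

The first event is empty unless $s<y<N$. In that case let $\beta=\omega((y-s)/N)$. Right-continuity of $\bar x$ gives $N\bar x(\beta)\le y-s$, and Hoeffding's inequality applies to the event $X(\beta)>y$.

The second event is empty unless $0\le y<N-s$. In that case every $\beta$ with $0\le\beta<\omega((y+s)/N)$ satisfies $N\bar x(\beta)>y+s$, so $\mathbb P(W(y)\le\beta)\le e^{-2s^2/N}$. Letting $\beta$ increase to $\omega((y+s)/N)$ completes the proof of (9).

Integrating (9) over $s$ gives

$$\mathbb E|W(y)-\omega(\lambda)|\le\frac CN\Big(|y-\lambda N|+\sqrt{\pi N/2}\Big),$$

and therefore $\mathbb E\Delta(3k)\le C(6k+5\sqrt N)/N$. By (5), the last term of (4) has expectation at most $31C/f$. The middle term tends to zero because $m$ grows linearly in $N$. The limit superior is thus at most $(3\overline W+31C)/f$. ∎

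### E. Proof of Theorem 3

In this proof $p_j$, $\mu_i$ and $\Gamma^i$ refer to class $u$. Call slot $t$ *regular* if both of the following hold:

- $|Z(t)|\le\varepsilon N_u$;
- for each $j$, the number of class-$u$ pilots that reveal $j$ lies in $[p_jN_u/\mu_i,\ p_jN_u/\mu_{i-1}]$.

The requests in a slot are independent, so the first condition fails with probability at most $2e^{-2\varepsilon^2\delta_u^2N}$. When it holds, the fraction of class $u$ that is served lies in $S_i$, at distance at least $\varepsilon$ from both ends. The second condition then fails with probability at most $2Ke^{-2p_{\min}^2\varepsilon^2N_u}$. A slot is therefore irregular with probability at most

$$q=(2K+2)\exp\big(-2p_{\min}^2\varepsilon^2\delta_u^2N\big).$$

Let $t>2D$, and suppose that slots $t-2D,\dots,t$ are regular. In each of the slots $t-D,\dots,t$, the number of early users is at most

$$\sum_j\Gamma_j^{i-1}\,\frac{p_jN_u}{\mu_{i-1}}=N_u-\frac{N_u}{\mu_{i-1}},$$

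while at most $N_u/\mu_{i-1}$ users of class $u$ are served. So no early user is served in these slots.

If $i\le I$, it follows that in slot $t$ each state $(j,\tau)$ with $\tau\le\Gamma_j^i\le\Gamma_j^{i-1}+1$ holds at least $p_jN_u/\mu_i$ users. At most $N_u/\mu_i$ users are then due, and all of them are served. If $i=I+1$, no user is ever due. In both cases all class-$u$ actions in slot $t$ are $i$-consistent.

We now apply (1) to class $u$, and treat the other classes as in the proof of Theorem 1. The expected loss per slot has three parts.

- The terms $\rho$ of class $u$ contribute at most $DL\,N(2D+1)q$.
- Since $\mathbb EZ(t)=0$ and $N_ux_u-Z(t)\le N$, class $u$ receives at least $N_ux_u-Nq$ pilots in expectation. The shortfall costs at most $DL\,Nq$.
- At most $Nq$ requests are refused in expectation, at a cost of at most $DL$ each.

Their sum is $(2D+3)DL\,Nq$. ∎
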